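# Minimum Vehicle Routing with Individual Deadlines: One Vehicle versus Any Constant Is NP-Hard in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of serving $n$ clients from one depot, each by its own deadline, with as few vehicles as possible. If all deadlines are equal and one vehicle suffices, an algorithm of Nagarajan and Ravi finds a solution with 14 vehicles. We show that for individual deadlines no constant is achievable unless P = NP, even in the Euclidean plane. With numbers written in binary, it is NP-hard for every constant $C$ to tell whether one vehicle suffices or more than $C$ are needed. Unless NP has quasi-polynomial time algorithms, every polynomial time algorithm needs $\Omega(\sqrt{\log n}/\log\log n)$ vehicles on some instances whose optimum is 1. The standard linear relaxation can have value below $6/5$ and integrality gap $\Omega(\sqrt{\log n/\log\log n})$.

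We also consider time windows whose lengths fall into $\lambda$ dyadic classes. If one vehicle suffices, we find a solution with $O(\lambda)$ vehicles in polynomial time, in any symmetric or asymmetric metric. For each fixed $\lambda\ge2$, using fewer than $\lambda$ vehicles is strongly NP-hard in the plane.

## 1 Introduction

When service times are hard constraints, deciding whether one vehicle can serve all clients is NP-complete. A natural remedy is to keep every constraint and pay for a few more vehicles. Nagarajan and Ravi [9] isolated the basic case of this trade as the *$OPT=1$ promise problem*: given that one vehicle suffices, find a solution with a small fleet. For a common deadline $D$ they achieved 14 vehicles in any metric.

Later work found more situations in which a small optimum helps. For a common deadline, Friggstad and Swamy [7] gave an $O(\min\{OPT,\log D/\log\log D\})$-approximation. They also bounded the integrality gap of the standard relaxation by a constant times its value. Frederickson and Wittman [6] studied the promise problem with unit-length time windows, and achieved 6 vehicles on trees.

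For individual deadlines and for general windows, Bansal et al. [2] approximate the number of clients one vehicle can serve within $O(\log n)$ and $O(\log^2 n)$ respectively. Greedy covering then solves the promise problem with $O(\log^2 n)$ and $O(\log^3 n)$ vehicles. Recent work [5] gives further algorithms for the maximization problem with windows, and rules out a constant factor for it unless P = NP. That hardness statement uses release times and does not concern fleet size. Chuzhoy and Naor [4] proved an $\Omega(\log\log n)$ hardness for machine minimization, in a model where each job has several allowed intervals. For the promise problem with one deadline or one window per client, we know of no earlier lower bound beyond the two vehicles implied by NP-completeness.

**Problem definition:** The input is a metric $d$ on a depot $r$ and $n$ clients, with a window $[a_v,b_v]$ for each client $v$. Vehicles leave $r$ at time 0, move at unit speed and may wait. Every client must be visited within its window, and $OPT$ is the least number of vehicles needed. In the *individual deadlines* case the windows have the form $[0,D_v]$. A *planar instance* has integer coordinates, integer times and Euclidean distances. Our lower bounds also hold if distances are rounded up to integers.

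**Our results:** The main result is that the promise does not lead to a constant fleet once deadlines differ.

**Theorem 1.** *Consider planar instances with individual deadlines, with numbers written in binary.*

*(a) For every constant $C$, it is NP-hard to distinguish $OPT=1$ from $OPT>C$.*

*(b) There is a constant $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, no quasi-polynomial time algorithm solves the promise problem with $\gamma\sqrt{\log n}/\log\log n$ vehicles for all large $n$.*

In particular, unless P = NP, no polynomial time algorithm has an approximation ratio that depends only on $OPT$. The LP bound of [7] fails as well (Corollary 2). For time windows in $\lambda$ length classes, Section 4 shows that the right number of vehicles is $\Theta(\lambda)$ for fixed $\lambda$, assuming P ≠ NP.

The numbers in Theorem 1(a) have polynomially many bits, but they are not polynomially bounded. We also do not determine the best exponent of $\log n$ for the promise problem.

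The proof has three steps. Section 2 turns Label Cover into a covering problem that stays hard when each choice may be made $C$ times. Section 3.1 realizes each choice as a long, nearly straight trip across a small square. A vehicle could ignore these trips, so Section 3.2 places a tiny copy of a smaller hard instance at both ends of every trip. If the smaller instance needs $k$ vehicles, then all members of a fleet of $k$ must attend every copy. They are thereby forced onto the trips, where they fail, so $k+1$ vehicles are needed.

Forcing one more machine with each level of nesting is an idea from [4]. That shortcuts save time which can be spent later is central to the algorithms in [2, 3, 8]. Here we must prevent this, and we do so by making each copy much larger than all the time that can be saved before it.

## 2 A Covering Problem on a Forest

Let $F$ consist of $N$ complete $q$-ary trees of depth $H\ge1$. A node at depth $j$ is a tuple $(i_0,\dots,i_j)$, with $1\le i_0\le N$ and all other entries in $\{1,\dots,q\}$. Every node counts as lying below itself. Let $X$ be a set of ordered pairs $(\alpha,\beta)$ of leaves. We call $\alpha$ the *row* of the pair and $\beta$ its *column*.

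A *selection* picks one *row child* and one *column child* of every internal node. It *covers* $(\alpha,\beta)$ if $\alpha$ lies below a picked row child or $\beta$ lies below a picked column child. We measure the size of $(F,X)$ by $K=100(Nq^H)^2$.

We use the following standard consequence of the PCP theorem [1] and parallel repetition [10]. Given $C\ge2$ and a 3SAT formula of size $\nu$, one can construct in time $\nu^{O(\log C)}$ a bipartite graph with $N$ vertices on each side, a label set $\{0,1\}^h$ with $h=O(\log C)$, and a set $R_e$ of accepted label pairs for each edge $e$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $1/C^2$ fraction of them.

**Lemma 1.** *From this graph one can construct, in time polynomial in its size and $K$, an instance $(F,X)$ with $q=C+1$ and $H=Ch$ such that the following holds. If the formula is satisfiable, one selection covers $X$. Otherwise, no $C$ selections together cover $X$.*

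**Proof:** We give every node a list of disjoint sets of labels, some of which may be empty. A root gets $\{0,1\}^h$ and $C-1$ empty sets. The levels are grouped into $h$ phases of $C$ levels each. At the start of phase $p$, each of the $C$ sets in a list is split in two according to the $p$-th bit. At every level, the $i$-th child of a node inherits the node's list with the $i$-th set removed.

Within a phase the list shrinks from $2C$ sets to $C$, so it has at least $q$ sets whenever children are created. Let $S(\tau)$ be the union of the list at node $\tau$. Then:

- At a root, $S(\tau)$ contains all labels.
- Each label in $S(\tau)$ is lost in at most one child of $\tau$.
- At a leaf, $|S(\tau)|\le C$, since the sets have been split by all $h$ bits.

For every edge $e$ from left vertex $i$ to right vertex $i'$, put in $X$ each pair of a leaf $\alpha$ of tree $i$ and a leaf $\beta$ of tree $i'$ such that $S(\alpha)\times S(\beta)$ is disjoint from $R_e$.

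Suppose a labeling satisfies all edges. At each internal node of tree $i$, pick as row child the one that loses the label of left vertex $i$. Pick as column child the one that loses the label of right vertex $i$. Where there is no such child, pick any. If a pair $(\alpha,\beta)$ is not covered, then $S(\alpha)$ and $S(\beta)$ still contain the labels of their vertices. So the pair is not in $X$.

Conversely, suppose $C$ selections cover $X$. Since $q>C$, every internal node has a child that none of them picks as row child. Following such children in tree $i$ leads to a leaf $\alpha_i$. Define $\beta_i$ in the same way for columns. No pair $(\alpha_i,\beta_{i'})$ is covered, so none is in $X$. Hence $S(\alpha_i)\times S(\beta_{i'})$ meets $R_e$ for every edge $e=(i,i')$. Choosing labels uniformly from these sets satisfies each edge with probability at least $1/C^2$. So the formula is satisfiable. ■

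## 3 Individual Deadlines in the Plane

### 3.1 Stations and Legs

Fix $(F,X)$ and a positive number $\delta\le K^{-7}$. Let $\Delta_j=\delta^{3^j}$, and give the node $\tau=(i_0,\dots,i_j)$ the coordinate $z(\tau)=\sum_{l\le j} i_l\Delta_l\in[0,\frac12]$. Summing the tail of this series gives two facts.

- **(Z1)** If $\tau$ has depth $j$, all nodes below it have coordinates in $[z(\tau),\,z(\tau)+2q\Delta_{j+1}]$.
- **(Z2)** If two tuples first differ in entry $i_l$, their coordinates differ by at least $\Delta_l-2q\Delta_{l+1}\ge\Delta_l/2$.

We identify $(\alpha,\beta)\in X$ with a client at the point $(z(\beta),z(\alpha))$.

List the internal nodes as $\tau_1,\dots,\tau_{m/4}$, *deepest first*. Note that $m\le K$. Let $\Lambda_i=1/\delta+4i$. The node $\tau_g$, with coordinate $z$ and depth $j$, gets four *stations*:

$$s_{4g-3}=(-\Lambda_{4g-3},z),\quad s_{4g-2}=(\Lambda_{4g-2},z),\quad s_{4g-1}=(z,\Lambda_{4g-1}),\quad s_{4g}=(z,-\Lambda_{4g}).$$

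These four indices $i$ get the *tolerance* $t_i=\Delta_{j+1}^2/100$ and the *allowance* $\sigma_i=\sqrt\delta\,t_i$. By the choice of order, $t_1\le\dots\le t_m$.

For $2\le i\le m$, *leg* $i$ is the segment from $s_{i-1}$ to $s_i$. Its length $L_i$ lies in $[1/\delta,4/\delta]$. Leg $4g-2$ is the *row leg* of $\tau_g$, leg $4g$ is its *column leg*, and the odd legs are *links*. A path *along leg $i$* is any path from $s_{i-1}$ to $s_i$. As in [3], its *excess* is its length minus $L_i$.

**Lemma 2.** *The following hold, and (a) and (c) also hold with columns in place of rows.*

*(a) Let leg $i$ be the row leg of $\tau$, and let $\tau'$ be a child of $\tau$. Some path along leg $i$ of excess at most $\sigma_i$ visits all clients whose row lies below $\tau'$.*

*(b) A path along leg $i$ of excess at most $t_i$ stays within distance 1 of the leg. If the leg is a link, the path visits no client of $X$.*

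*(c) If leg $i$ is the row leg of $\tau$, then the clients of $X$ on such a path all have their rows below a single child of $\tau$.*

**Proof:** Let $j$ be the depth used to define $t_i$.

(a) Visit the clients from left to right. The excess is the sum, over all steps, of the length of the step minus its horizontal extent. The first and last steps have horizontal extent at least $1/\delta$ and, by (Z1), vertical extent at most $2q\Delta_{j+1}$. Since $\sqrt{x^2+y^2}-x\le y^2/(2x)$, each contributes at most $2q^2\delta\Delta_{j+1}^2$. Any other step contributes at most its vertical extent, which is at most $2q\Delta_{j+2}\le2q\delta\Delta_{j+1}^2$. As $q,|X|\le K$, the total is at most $600K^2\delta\,t_i\le\sigma_i$.

(b) Consider a point of the path at distance $y$ from the leg. If it projects onto the leg, the path has length at least $\sqrt{L_i^2+4y^2}$. Otherwise the length is at least $L_i+y$. In both cases

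$$y\le\sqrt{L_it_i}\le\frac{\Delta_j^3}{5\sqrt\delta}\le\frac{\Delta_j}{5}<1. \tag{1}$$

On a link, the sum of the two coordinates has absolute value at least $1/\delta$. So a link is at distance more than 1 from $[0,\frac12]^2$.

(c) By (1) and (Z2), every client on the path has its row below $\tau$. Suppose two of them have rows below different children. Their vertical distance is at least $\Delta_{j+1}/2$, and their distance is at most 1. So their distance exceeds their horizontal distance by at least $\Delta_{j+1}^2/8>t_i$. The path moves a total of at least $L_i$ horizontally, so its excess is more than $t_i$, a contradiction. ■

The ratio of tolerance to allowance is $1/\sqrt\delta$. We can make it as large as we like without adding clients or stations.

### 3.2 Forcing One More Vehicle

We work with real coordinates until Section 3.3. A *trajectory* is a motion in the plane at speed at most 1, with no prescribed starting place or time.

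A *gadget* consists of finitely many clients $w$ in the unit disc, deadlines $D_w\in[0,1]$, a unit vector $u$ and a *margin* $\eta\in(0,1]$. A *round trip* is a trajectory that is at the origin at times 0 and 1. It *serves* $w$ if it visits $w$ during $[0,D_w]$. The *demand* of the gadget is the least number of trajectories that together visit each client $w$ at some time in

$$[\langle w,u\rangle-\eta,\ D_w]. \tag{2}$$

The left endpoint describes vehicles that approach from far away in direction $u$ and are at most $\eta$ ahead of schedule.

**Lemma 3.** *Given $(F,X)$ and a gadget $G$, there is a gadget $G'$, consisting of $X$ and $m$ copies of $G$, with the following properties.*

*(a) Take any selection and any round trip of $G$. Some round trip of $G'$ serves all clients of $X$ covered by the selection, and all copies of the clients served by the given round trip.*

*(b) If $G$ has demand at least $k\ge1$ and no $k$ selections cover $X$, then $G'$ has demand at least $k+1$.*

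*(c) The margins satisfy $\log(8/\eta')\le K^3\log(8/\eta)$.*

**Proof:** Use the stations of Section 3.1 with $\delta=K^{-7}(\eta/8)^{2m+2}$, and let $\epsilon_i=t_i(\eta/8)^{m+1-i}$. Both $\epsilon_{i-1}$ and $\sigma_i$ are at most $\eta\epsilon_i/8$. Hence

$$4\epsilon_{i-1}+\sigma_i\le\eta\epsilon_i\qquad\text{and}\qquad\epsilon_i\le t_i/8. \tag{3}$$

Define the times $T_1=0$ and $T_i=T_{i-1}+\epsilon_{i-1}+L_i+\sigma_i$. Let $u_1=(0,1)$, and for $i\ge2$ let $u_i$ be the direction of leg $i$.

Copy $i$ of $G$ is rotated so that $u$ becomes $u_i$, scaled by $\epsilon_i$, and centered at $s_i$. In it, a deadline $D_w$ becomes $T_i+\epsilon_iD_w$. The clients of $X$ get the deadline $T_m$.

Let $\Theta=T_m+\epsilon_m+|s_m-s_1|$. All deadlines are at most $\Theta$, and all clients are within distance $\Theta$ of $s_1$. We obtain $G'$ by moving $s_1$ to the origin and dividing lengths and times by $\Theta$. Its vector is $u_1$ and its margin is $\eta'=\eta\epsilon_1/\Theta$. We prove (a) and (b) in the coordinates before this normalization.

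(a) At time $T_i$, start the scaled round trip at $s_i$. It ends at time $T_i+\epsilon_i$. Then travel along leg $i+1$, going straight on a link and otherwise using Lemma 2(a) with the selected child. This reaches $s_{i+1}$ by time $T_{i+1}$. After the last copy, return to $s_1$.

(b) Suppose at most $k$ trajectories visit every client $w$ by its deadline and no earlier than $\langle w-s_1,u_1\rangle-\eta\epsilon_1$. Fix one such visit for each client, and call it the client's *service*. We prove the following statement by induction on $i$.

$(*_i)$ *Each client $w$ of copy $i$ is serviced no earlier than $T_i+\langle w-s_i,u_i\rangle-\eta\epsilon_i$.*

Statement $(*_1)$ holds by assumption. Before the inductive step we record three consequences.

*Every trajectory attends the copy.* Statement $(*_i)$ is the lower bound in (2), transported to copy $i$. Since $G$ has demand at least $k$, it implies that every one of our trajectories performs a service in copy $i$. For a given trajectory, fix one such service $p_i$. It takes place within distance $\epsilon_i$ of $s_i$, at a time in $[T_i-2\epsilon_i,\,T_i+\epsilon_i]$.

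*Between copies, it follows the leg.* Suppose $(*_{i-1})$ and $(*_i)$ hold. Then $p_{i-1}$ precedes $p_i$. Extend the part of the trajectory between them to a path along leg $i$, by adding a straight segment at each end. By (3), the excess of this path is at most

$$(T_i+\epsilon_i)-(T_{i-1}-2\epsilon_{i-1})+\epsilon_{i-1}+\epsilon_i-L_i=\sigma_i+4\epsilon_{i-1}+2\epsilon_i\le t_i. \tag{4}$$

*Up to $p_1$, it services no client outside copy 1.* Suppose it serviced such a client $w$. It must then travel at least $|w-s_1|-\epsilon_1$ and arrive by time $\epsilon_1$. This gives

$$|w-s_1|+\langle w-s_1,u_1\rangle\le3\epsilon_1.$$

Write $w-s_1=(x,y)$. By the placement of the stations, $|x|\ge1$ and $|w-s_1|\le5/\delta$. So the left side is at least $\sqrt{x^2+y^2}-|y|\ge\delta/10>3\epsilon_1$, a contradiction.

Now assume $(*_1),\dots,(*_{i-1})$, and let a trajectory service a client $w$ of copy $i$. This happens after $p_1$. By (4) and Lemma 2(b), from $p_1$ to $p_{i-1}$ the trajectory has maximum norm at most $\Lambda_{i-1}+1$. The maximum norm of $w$ is at least $\Lambda_i-1=\Lambda_{i-1}+3$. So $w$ is serviced after $p_{i-1}$, at a time no earlier than

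$$\begin{aligned}
T_{i-1}-3\epsilon_{i-1}+|w-s_{i-1}|&\ge T_{i-1}-3\epsilon_{i-1}+L_i+\langle w-s_i,u_i\rangle\\
&=T_i+\langle w-s_i,u_i\rangle-(4\epsilon_{i-1}+\sigma_i).
\end{aligned}$$

By (3), this proves $(*_i)$ and completes the induction.

No client of $X$ is serviced after $p_m$, because its deadline is $T_m$ and its distance from $s_m$ exceeds 1. So each client of $X$ is serviced on a path to which (4) applies. By Lemma 2(b) and (c), the clients of $X$ serviced by one trajectory are covered by one selection. Thus $k$ selections cover $X$, a contradiction.

(c) We have $\Theta\le\delta^{-2}$ and $\eta\epsilon_1\ge\delta\Delta_H^2$. Since $3^H\le K$, this gives $\eta'\ge\delta^{2\cdot3^H+3}\ge\delta^{3K}$. Substituting the value of $\delta$, and using $m\le K$ and $K\ge100$, proves the bound. ■

### 3.3 Proof of Theorem 1

Let $G_1$ have one client at the origin, with deadline 0, margin 1 and any vector $u$. Its demand is 1. Take $C\ge2$ and $(F,X)$ from Lemma 1, and apply Lemma 3 repeatedly to obtain $G_2,\dots,G_{C+1}$. If the formula is satisfiable, one round trip serves all of $G_{C+1}$. Otherwise $G_{C+1}$ has demand at least $C+1$. Its number of clients satisfies $4^C\le n\le(2K)^C$, and its margin satisfies $\log(8/\eta)=O(K^{3C})$.

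To get integer data, multiply lengths and times by an integer $Q\in[100n/\eta,\,400n/\eta]$. Move each client by at most 1 to an integer point. Give client $w$ an integer deadline between $Q(D_w+\eta/4)$ and $Q(D_w+\eta/2)$, and put the depot at the origin. The length of a route with at most $n$ steps changes by at most $3n\le Q\eta/4$, even if distances are rounded up. So every round trip yields a feasible route serving the same clients.

Conversely, take a feasible solution of the integer instance. Follow its routes through the original points at full speed, starting from the origin at time $-\eta$. Each client $w$ is reached no earlier than $|w|-\eta\ge\langle w,u\rangle-\eta$, and no later than $D_w$. So $OPT$ is at least the demand. Thus $OPT=1$ if the formula is satisfiable, and $OPT>C$ otherwise.

The construction uses $K^{O(C)}$ arithmetic operations and square roots. All numbers have magnitude at most $2^{K^{O(C)}}$, and all divisors and radicands are at least $2^{-K^{O(C)}}$. So $K^{O(C)}$ bits of precision suffice, and the instance is computed from $(F,X)$ in time $K^{O(C)}$. Moreover,

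$$\log K=O(\log\nu\log C+C\log^2C).$$

For constant $C$ the reduction is polynomial, which proves (a).

For (b), take $C=\lceil\log\nu\rceil$. The reduction runs in time $2^{\mathrm{polylog}\,\nu}$, and $\log n=O(C^2\log^2C)$. Hence $\gamma\sqrt{\log n}/\log\log n\le C$ for a small constant $\gamma$ and all large $\nu$. Running the assumed algorithm and checking its output would therefore decide 3SAT in quasi-polynomial time. The margins above allow this check to be made with approximate distances. ■

### 3.4 Integrality Gap of the Linear Relaxation

The relaxation of [9] has a variable $x_P\ge0$ for each feasible route $P$. It minimizes $\sum_Px_P$ subject to $\sum_{P\ni v}x_P\ge1$ for every client $v$. For a common deadline, a constant LP value implies a constant optimum [7].

**Corollary 2.** *There are arbitrarily large planar instances with individual deadlines whose LP value is less than $6/5$ and whose optimum is $\Omega(\sqrt{\log n/\log\log n})$.*

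**Proof:** Let $F$ be one tree with $q=H=C+1$, and let $X$ contain all pairs of leaves. Following unpicked children, as in Lemma 1, shows that no $C$ selections cover $X$. So the instance built in Section 3.3 has $OPT>C$. Also $\log n=O(C^2\log C)$.

A uniformly random selection covers each pair with probability $1-(1-1/q)^{2q}\ge1-e^{-2}>5/6$. By Lemma 3(a) and induction, some distribution over feasible routes serves every client with probability at least $1-e^{-2}$. Dividing it by this number gives the required LP solution. ■

## 4 The $OPT=1$ Promise Problem with Time Windows

In this section we assume $a_v\ge d(r,v)$. Raising $a_v$ to this value does not change the feasible solutions, and window lengths are measured afterwards. The windows of length zero form one *length class*. For each integer $i$, those with length in $(2^{i-1},2^i]$ form another.

### 4.1 A Lower Bound

**Theorem 3.** *For every fixed $\lambda\ge2$, it is NP-hard to distinguish $OPT=1$ from $OPT\ge\lambda$ on planar instances with at most $\lambda$ distinct window lengths and polynomially bounded data.*

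**Proof:** We repeat the construction with windows $[a_w,b_w]\subseteq[0,1]$ in the gadgets. Round trips must respect these windows. The demand is now defined using $[a_w-\eta,\,b_w+\eta]$ in place of (2). The client of $G_1$ has window $[0,0]$.

In Lemma 3, take $\delta=K^{-7}$ and give all copies the same scale $\epsilon_i=\epsilon=t_1/8$. A window in copy $i$ is $[T_i+\epsilon a_w,\,T_i+\epsilon b_w]$, and the clients of $X$ get $[0,T_m]$. Each application adds only one new window length. Part (a) is unchanged.

For part (b), the windows themselves force each of the $k$ trajectories to perform a service $p_i$ in copy $i$, at a time in $[T_i-\epsilon,\,T_i+2\epsilon]$. The excess in (4) is then at most $\sigma_i+6\epsilon\le t_i$. Clients of $X$ are serviced during $[-\epsilon,\,T_m+\epsilon]$, and they are at distance more than 1 from copies 1 and $m$. So they are serviced between $p_1$ and $p_m$, and Lemma 2 gives the same contradiction.

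Take $C=\lambda$ and stop at $G_\lambda$. Since $H$ and $\lambda$ are constants, the margin is now at least an inverse polynomial. Scale by $Q$ and round the points as in Section 3.3. Round release times down and lengths up, treating equal lengths alike, so that every window gains between $Q\eta/4$ and $Q\eta/2$ on the right and at most $Q\eta/2$ on the left. Finally, delay all windows by $2Q$, so that $a_v\ge d(r,v)$. Transferring a route between the exact and rounded points delays each visit by at most $3n\le Q\eta/4$. So both cases are preserved. ■

### 4.2 A Matching Algorithm

**Theorem 4.** *Suppose $d$ satisfies the triangle inequality but is possibly asymmetric, the windows lie in $\lambda$ length classes, and $OPT=1$. Then a solution with $O(\lambda)$ vehicles can be found in polynomial time.*

**Proof:** The promise holds for every subset of the clients, so it suffices to serve each class with $O(1)$ vehicles. Define

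$$\ell(u,v)=a_u+d(u,v)-a_v.$$

This function satisfies the triangle inequality, but may be negative. On the class of length zero, the relation $\ell(u,v)\le0$ is transitive, and by the promise it is total. Sorting by it gives one feasible route.

For any other class, rescale so that the lengths lie in $(\frac12,1]$. Let $O$ be the optimal route, restricted to the class. Along any subsequence of $O$, the sum of $\ell$ over consecutive pairs is at most 1. In particular, $\ell(u,v)\le1$ whenever $u$ precedes $v$ on $O$.

Write $u\ll v$ if $\ell(u,v)\le-1$. This is a strict partial order. Let $V_j$ be the set of clients $v$ such that the longest chain ending at $v$ has $j$ elements. Then $\ell>-1$ within each $V_j$.

**Claim 1.** *If $u\in V_i$, $v\in V_j$ and $j\ge i+6$, then $\ell(u,v)\le-3$.*

To see this, take a chain $w_1\ll\dots\ll w_j=v$. We have $\ell(w_i,u)>-1$, since $u\in V_i$. As $\ell(w_i,w_{i+2})\le-2$, the triangle inequality gives $\ell(w_{i+2},u)>1$. So $u$ precedes $w_{i+2}$ on $O$, and $\ell(u,v)\le1-(j-i-2)\le-3$.

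The algorithm uses a polynomial time $\rho$-approximation for asymmetric metric TSP, where $\rho$ is a constant [11]. The reweighting in step 1 is a variant of the regret metric of [7].

1. For $v\in V_j$, let $\phi(v)=\min_{u\in V_j}\ell(u,v)\in(-1,0]$. On $V_j$, define $c(u,v)=\min\{2,\ \phi(u)+\ell(u,v)-\phi(v)\}$.
2. Find a $\rho$-approximate tour of each $V_j$ under $c$. Cut it greedily into paths of $c$-length less than 2.
3. Let $\theta_v\in(-1,2)$ be $\phi(v)$ plus the $c$-length of $v$'s path up to $v$. Give $v$ the tentative time $a_v+\theta_v$.
4. For each residue modulo 6 and each $p$, concatenate the $p$-th paths of the sets $V_j$ with that residue, in increasing order of $j$.
5. For each resulting sequence and each $g\in\{-2,\dots,3\}$, let one vehicle serve the clients with $\theta_v\in[g/2,(g+1)/2)$, at the times $a_v+\theta_v-g/2$.

The costs $c$ are nonnegative and satisfy the triangle inequality. Visiting $V_j$ in the order of $O$ costs less than 2, because the $\phi$ terms telescope. Closing the tour costs at most 2. So step 2 finds a tour of cost at most $4\rho$ and produces at most $2\rho+1$ paths.

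For consecutive clients $u,v$ on one path we have $c(u,v)<2$, and hence $\theta_v=\theta_u+\ell(u,v)$. Where step 4 joins two paths, Claim 1 gives $\theta_u+\ell(u,v)<-1<\theta_v$. In both cases the tentative times differ by at least $d(u,v)$. Step 5 preserves this property, and it moves each time into $[a_v,a_v+\frac12)$. Each vehicle can reach its first client because $a_v\ge d(r,v)$. So at most $36(2\rho+1)$ vehicles serve the class. ■

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof Verification and the Hardness of Approximation Problems. *Journal of the ACM*, 45(3), 1998.
2. N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation Algorithms for Deadline-TSP and Vehicle Routing with Time Windows. *STOC*, pages 166–174, 2004.
3. A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation Algorithms for Orienteering and Discounted-Reward TSP. *FOCS*, pages 46–55, 2003.
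4. J. Chuzhoy and J. Naor. New Hardness Results for Congestion Minimization and Machine Scheduling. *Journal of the ACM*, 53(5), 2006.
5. Directed $k$-Tour, $k$-Stroll, and Orienteering: Constant-Factor Approximations and the Effect of Time Windows. arXiv:2612.20885, 2026.
6. G. N. Frederickson and B. Wittman. Two Multivehicle Routing Problems with Unit-Time Windows. arXiv:1101.3953, 2011.
7. Z. Friggstad and C. Swamy. Approximation Algorithms for Regret-Bounded Vehicle Routing and Applications to Distance-Constrained Vehicle Routing. *STOC*, 2014. arXiv:1311.6024.
8. Z. Friggstad and C. Swamy. Constant-Factor Approximation to Deadline TSP and Related Problems in (Almost) Quasi-Polytime. *ICALP*, 2021.
9. V. Nagarajan and R. Ravi. Minimum Vehicle Routing with a Common Deadline. *APPROX*, 2006.
10. R. Raz. A Parallel Repetition Theorem. *SIAM Journal on Computing*, 27(3), 1998.
11. O. Svensson, J. Tarnawski, and L. A. Végh. A Constant-Factor Approximation Algorithm for the Asymmetric Traveling Salesman Problem. *Journal of the ACM*, 67(6), 2020.
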